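# The Computational Cost of Optimality Gap Estimates for the Stochastic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample average approximation method certifies a solution through an estimate of the optimal value whose mean is a valid bound under every distribution. Kleywegt, Shapiro, and Homem-de-Mello found this estimate to be the bottleneck of the method and asked for a more efficient one. We study how efficient it can be on their random knapsack instances, with $k\to\infty$ items and capacity equal to half the expected total weight. Branch and bound on the scenario formulation needs $\exp(\Omega(\sqrt k))$ nodes to bring the bias below a fixed constant, for every sample size and branching rule. A different valid estimator attains bias $\varepsilon\in[\exp(-k^{1/4}),1]$ in time $k^{O(\min\{\varepsilon^{-1/2},k^{1/4}\})}$. If learning with errors (LWE) with binary secrets is hard for polynomial time, no valid estimator attains bias $k^{-\alpha}$ in polynomial time, for any $\alpha>0$. If that problem needs nearly exponential time, the optimal running time is $\exp(k^{\min\{\alpha/2,1/4\}+o(1)})$.

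**Key words.** stochastic programming, sample average approximation, optimality gap, stochastic knapsack problem, branch and bound, learning with errors

**AMS subject classifications.** 90C15, 90C10, 68Q17

## 1. Introduction.

We ask how much computation is needed to bound the optimal value of the static stochastic knapsack problem

$$v^*(P):=\max_{x\in\{0,1\}^k}\big\{r\cdot x-4\,\mathbb E_P[\ell(x)]^+\big\},\qquad \ell(x):=W\cdot x-q. \tag{1.1}$$

The weight vector $W$ has distribution $P$. Replacing the expectation by an average over $N$ independent observations gives the sample average approximation (SAA), with objective $\hat g_N$ and optimal value $\hat v_N$. For every $P$ with finite mean, $\mathbb E\hat v_N\ge v^*(P)$, and $\mathbb E\hat v_N$ is nonincreasing in $N$ [19, 21]. Subtracting an unbiased estimate of a candidate's value therefore gives a conservative estimate of its optimality gap.

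Kleywegt, Shapiro, and Homem-de-Mello [16] tested the method on (1.1). Optimal solutions often appeared early, but the bias of $\hat v_N$ kept the algorithm from recognizing them. They closed by calling for a more efficient gap estimator and for a study of the complexity of the SAA problem as a function of $N$. We address both questions in the following setting.

1. An *instance* consists of numbers $r_i\in(10,20)$, $\mu_i\in(20,30)$, and $\sigma_i\in(5,15)$. In the random instances of [16] these are uniformly distributed, and we take them independent. The capacity is not reported there, and we fix $q=25k/2$.
2. Under the *nominal distribution* $P_0$, the weights are independent with $W_i\sim N(\mu_i,\sigma_i^2)$. We write $g$ for the objective under $P_0$ and $v^*:=v^*(P_0)$.
3. A *procedure* receives the instance and independent observations from some $P$, and returns $U\in[0,20k]$. It is *valid* if $\mathbb E_PU\ge v^*(P)$ for every $P$ with finite mean. Its *bias* is $\mathbb E_{P_0}U-v^*$.

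Any average of replications of $\hat v_N$ is valid. With $N=O(k^2/\varepsilon^2)$, its bias is at most $\varepsilon$. A nearly optimal nominal solution can also be found in polynomial time by dynamic programming. What remains is the cost of computing a good valid bound.

Our results hold for all *regular* instances, a class that contains the random instance with probability tending to one.

- Branch and bound needs $\exp(\Omega(\sqrt k))$ nodes to reach a small constant bias, for every $N$ (Theorem 3.1).
- A valid procedure reaches bias $\varepsilon\in[\exp(-k^{1/4}),1]$ in time $k^{O(\min\{\varepsilon^{-1/2},k^{1/4}\})}$ (Theorem 4.2). This is polynomial for fixed $\varepsilon$.
- If binary-secret LWE needs nearly exponential time, neither exponent, $1/2$ or $1/4$, can be lowered. Polynomial hardness already excludes time polynomial in $k$ and $1/\varepsilon$ (Theorem 3.3). It also excludes fast exact SAA solvers for $N=\lfloor k^\gamma\rfloor$ with any $\gamma>1$ (Corollary 3.4).

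Earlier work improves gap estimates by the jackknife [22], by partitioning the sample [25], or by bagging [17]. Sample complexity with integer variables is studied in [6], and worst-case hardness of stochastic programs in [10]. Small search trees for random programs are established in [7] for a fixed number of constraints, and in [8] for two-stage packing programs with independently drawn scenario blocks. To our knowledge, no previous result gives matching bounds on the computation needed by a valid gap estimator.

Several of our tools have precedents. Reduced-cost analysis of random knapsacks goes back to Lueker [18], and our midpoint argument is a form of the hiding sets of [13]. Proving certification hard by undetectably planting a solution is the approach of [1]. LWE was used to hide periodic structure in normal distributions in [5, 12], with an application to ReLU regression in [9]. Testing moments and then using one-sided polynomial approximations comes from testable learning [11, 24], and our smoothing step follows [14].

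Section 2 describes the nearly optimal solutions of the test problems. Section 3 proves the lower bounds, section 4 gives the algorithm, and section 5 concludes.

Throughout, $k$ is large, and $c,C$ are positive absolute constants that may change from line to line. Real numbers are processed to polynomially many bits. We suppress the resulting errors, which can be made smaller than $2^{-k}$, while all running times considered are $\exp(o(k))$.

## 2. Structure of the test problems.

**2.1. Regular instances.** Call an instance *regular* if it has the following properties.

(R1) $\sum_i\mu_i\mathbf 1\{r_i>0.56\mu_i\}\ge14k$ and $\sum_i\mu_i\mathbf 1\{r_i\ge0.65\mu_i\}\le10k$.

(R2) Let $\Lambda\in[0.55,0.65]$ and $\nu\in[0,10^{-3}]$. For intervals $A\subset[-0.2,0.2]$ and $M\subset(20,30)$, put $p=|A||M|/100$. The number of items with $r_i-\Lambda\mu_i-\nu\sigma_i^2\in A$ and $\mu_i\in M$ lies between $kp/2-\log^2k$ and $2kp+\log^2k$.

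(R3) No three items satisfy $r_i=\Lambda\mu_i+\nu\sigma_i^2$ with the same $\Lambda,\nu$.

The random instance is regular with probability tending to one. Property (R1) follows from the law of large numbers, because $\mathbb E[\mu_i\mathbf 1\{r_i>\Lambda\mu_i\}]=50-190\Lambda/3$ for the two values of $\Lambda$ involved. Property (R3) holds almost surely.

The sets in (R2) have probability $p$. They are intersections of four halfspaces in $\mathbb R^3$, so they form a class of bounded VC dimension. By the relative deviation inequalities [2, Theorem 5.1], with probability tending to one every count $n$ satisfies $|n-kp|\le C\sqrt{\max\{n,kp\}\log k}$. This implies (R2).

**2.2. Nearly optimal solutions.** Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put

$$s(x):=\mu\cdot x-q,\qquad \psi(s,u):=4\,\mathbb E[s+\sqrt uZ]^+ .$$

Then $g(x)=r\cdot x-\psi(s(x),\sum_i\sigma_i^2x_i^2)$ on $[0,1]^k$, and

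$$\psi_s=4\Phi(s/\sqrt u),\qquad \psi_u=2\varphi(s/\sqrt u)/\sqrt u .$$

The next proposition says that changing $d$ decisions costs at least about $d^2/k$, and that many changes cost no more than this.

**PROPOSITION 2.1.** *Every regular instance has a point $x^\circ\in\{0,1\}^k$, with $\|x^\circ\|_1\ge k/8$ and $|s(x^\circ)|\le C\sqrt k$, for which the following hold.*

(i) *For all $x\in\{0,1\}^k$,*

$$g(x)\le v^*-c\|x-x^\circ\|_1^2/k+Ck^{-1/2}. \tag{2.1}$$

(ii) *For each integer $m\in[\log^2k,\sqrt k]$ there are $2m$ distinct items $i_p,j_p$, $p=1,\dots,m$, with $x^\circ_{i_p}=0$ and $x^\circ_{j_p}=1$, such that the points*

$$x_y:=x^\circ+\sum_py_p(e_{i_p}-e_{j_p}),\qquad y\in[0,1]^m,$$

*satisfy $|s(x_y)-s(x^\circ)|\le20\log^2k$ and*

$$g(x_y)\ge v^*-\frac{Cm^2}{k}+\frac{c}{\sqrt k}\sum_py_p(1-y_p)-\frac{C\log^4k}{\sqrt k}. \tag{2.2}$$

*Proof.* Put $u(x):=\sum_i\sigma_i^2x_i$ and $\tilde g(x):=r\cdot x-\psi(s(x),u(x))$. This function agrees with $g$ at binary points. Let $\tilde x$ maximize it over $[0,1]^k$, and write $\tilde s=s(\tilde x)$, $\tilde u=u(\tilde x)$.

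Any $\lfloor k/3\rfloor$ items have value at least $3k$. Hence $\|\tilde x\|_1\ge k/7$ and $\tilde u\asymp k$. Define

$$(\Lambda,\nu):=\nabla\psi(\tilde s,\tilde u),\qquad \rho_i:=r_i-\Lambda\mu_i-\nu\sigma_i^2 .$$

Then $0<\nu\le Ck^{-1/2}$. By optimality, $\tilde x_i=1$ when $\rho_i>0$ and $\tilde x_i=0$ when $\rho_i<0$.

If $\Lambda\le0.55$, then (R1) gives $\tilde s\ge k$, which forces $\Lambda=4-o(1)$. If $\Lambda\ge0.65$, then (R1) gives $\tilde s\le-k$, which forces $\Lambda=o(1)$. Both are contradictions, so $\Lambda\in(0.55,0.65)$. Consequently $\tilde s=O(\sqrt k)$ and $\nu\asymp k^{-1/2}$.

Set $x_i^\circ:=\mathbf 1\{\rho_i>0\}$. By (R3), $x^\circ$ differs from $\tilde x$ in at most two coordinates.

Write $\Delta s=s(x)-\tilde s$ and $\Delta u=u(x)-\tilde u$. When both are $O(\sqrt k)$, the derivatives $\psi_{ss},\psi_{su},\psi_{uu}$ are $O(k^{-1/2})$, $O(k^{-1})$, and $O(k^{-3/2})$, respectively. Thus

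$$\tilde g(x)=\tilde g(\tilde x)+\rho\cdot(x-\tilde x)+O\big((1+(\Delta s)^2)k^{-1/2}\big). \tag{2.3}$$

Taking $x=x^\circ$ shows that $v^*\le\tilde g(\tilde x)\le v^*+Ck^{-1/2}$.

To prove (i), note that $\psi$ is convex in $(s,\sqrt u)$ and that $\sqrt{1+t}\ge1+t/2-t^2/2$ for $t\ge-1$. Hence, for all $x$,

$$\psi(s(x),u(x))\ge\psi(\tilde s,\tilde u)+\Lambda\Delta s+\nu\Delta u-\nu(\Delta u)^2/\tilde u .$$

For binary $x$ at distance $d$ from $x^\circ$ this gives

$$g(x)\le\tilde g(\tilde x)-\sum_{i:\,x_i\ne x_i^\circ}|\rho_i|+C(d+2)^2k^{-3/2}.$$

By (R2), at most $0.08d+\log^2k$ items have $|\rho_i|\le d/(5k)$. This number is at most $d/2$ when $d\ge3\log^2k$. So for every $d$ the sum is at least $d^2/(10k)-k^{-1}\log^4k$, and (2.1) follows.

To prove (ii), divide $(20,30)$ into $H=\lfloor m/\log^2k\rfloor$ equal intervals. By (R2), each interval contains the means of at least $m/H$ items with $\rho_i\in(0,40m/k]$. The same holds for $\rho_i\in[-40m/k,0)$. Pair items of opposite signs within each interval and keep $m$ pairs. Then

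$$|s(x_y)-s(x^\circ)|\le10m/H\le20\log^2k,\qquad \rho\cdot(x_y-\tilde x)\ge-80m^2/k .$$

Apply (2.3) to $x_y$. The variance argument in $g(x_y)$ is smaller than that in $\tilde g(x_y)$ by at least $50\sum_py_p(1-y_p)$, and $\psi_u\ge ck^{-1/2}$ between the two. This proves (2.2). □

## 3. Lower bounds.

**3.1. Branch and bound.** In [16] the SAA problem is solved by branch and bound on an integer linear program with one overflow variable per scenario. Eliminating those variables from the linear relaxation leaves the function $\hat g_N$ on $[0,1]^k$.

A *bound with $J$ pieces* is a number

$$U=\max_{l\le J}\ \sup_{x\in K_l}\hat g_N(x),$$

where $K_1,\dots,K_J\subset[0,1]^k$ are convex sets that cover $\{0,1\}^k$. The sets may depend on the sample in any way. The leaves of a branch and bound tree give such a cover, even with arbitrary disjunctions in $x$ and early stopping. Cuts involving the overflow variables are not included in this model.

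**THEOREM 3.1.** *There are $c,\varepsilon_0>0$ such that, for every regular instance with $k$ large and every $N\ge1$, a bound with at most $\exp(c\sqrt k)$ pieces satisfies $\mathbb E_{P_0}U\ge v^*+\varepsilon_0$.*

*Proof.* Apply Proposition 2.1(ii) with $m=\lfloor\kappa\sqrt k\rfloor$, where $\kappa$ is a small constant. Put $V_p=W_{i_p}-W_{j_p}$ and $\ell^\circ=\ell(x^\circ)$. Then

$$[\ell(x_y)]^+=[\ell^\circ]^++\mathbf 1\{\ell^\circ>0\}\,y\cdot V+R_y,$$

where $0\le R_y\le|y\cdot V|\,\mathbf 1\{|\ell^\circ|\le|y\cdot V|\}$. Centering the sample averages of the three terms gives

$$\hat g_N(x_y)-g(x_y)=\eta_0+\eta\cdot y+E_y,\qquad \mathbb E\eta_0=0,\quad\mathbb E\eta=0 .$$

Given the weights of the paired items, $\ell^\circ$ has density at most $Ck^{-1/2}$. Also, $y\cdot V$ is normal with mean $O(\log^2k)$ and variance $O(m)$. Hence $\mathbb ER_y^j\le k^{-1/2}(C\sqrt m)^{j+1}j!$ for $j\ge2$. Bernstein's inequality and a union bound yield, for $N\ge k$,

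$$\mathbb E\max_{y\in\{0,1/2,1\}^m}|E_y|\le C\Big(\frac{m^{5/2}}{N\sqrt k}\Big)^{1/2}+\frac{Cm^{3/2}}N=O(k^{-1/8}). \tag{3.1}$$

Suppose first that $N\ge k$. By complementation, at least half of the binary vectors $y$ satisfy $\eta\cdot y\ge\frac12\sum_p\eta_p$. If $J<e^{m/8}/2$, one piece contains $x_y$ for more than $2^me^{-m/8}$ of these vectors. A Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points, so two of them differ in more than $m/4$ coordinates.

Let $y$ be their midpoint. The piece contains $x_y$, and $\sum_py_p(1-y_p)\ge m/16$. By (2.2),

$$U\ge v^*+c\kappa-C\kappa^2-o(1)+\eta_0+\tfrac12\sum_p\eta_p-\max_y|E_y| .$$

Taking expectations gives $\mathbb EU\ge v^*+c\kappa-C\kappa^2-o(1)$.

Now suppose that $N<k$. Then $\mathbb EU\ge\mathbb E\hat v_N\ge\mathbb E\hat v_k$, so consider a sample of size $k$. The variable $V_p\mathbf 1\{\ell^\circ>0\}$ has bounded fourth moment. Its variance is bounded below, because for bounded $V_p$ the conditional probability of $\ell^\circ>0$ stays away from $0$ and $1$. Hölder's inequality therefore gives

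$$\mathbb E[\eta_p]^+=\tfrac12\mathbb E|\eta_p|\ge ck^{-1/2}.$$

Choose $y_p=\mathbf 1\{\eta_p>0\}$. By (2.2) and (3.1), $\mathbb E\hat v_k\ge v^*+c\kappa-C\kappa^2-o(1)$. Taking $\kappa$ small completes both cases. □

**3.2. Arbitrary procedures.** We use the binary-secret form of LWE [23]. For each dimension $n$, fix a modulus $Q$ with $10n\le Q\le n^{O(1)}$ and a symmetric integer error $e$ with $\mathbb E\cos(2\pi e/Q)\ge1/2$. The usual narrow discrete normal errors qualify.

An algorithm receives independent pairs $(a,b)$, with $a$ uniform in $\mathbb Z_Q^n$. In the *uniform case*, $b$ is uniform in $\mathbb Z_Q$ and independent of $a$. In the *planted case*, $b=a\cdot z+e \bmod Q$, where the secret $z$ is drawn once, uniformly from $\{0,1\}^n$. The algorithm *solves* LWE if, for all large $n$, its acceptance probabilities in the two cases differ by at least $1/2$. We allow advice of polynomial length.

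**Assumption (A).** For some such moduli and errors, no polynomial-time algorithm solves LWE.

**Assumption (B).** For some such moduli and errors, no algorithm solves LWE in time $\exp(O(n^\theta))$ with $\theta<1$.

The reductions in [4, 20] base the binary-secret problem on ordinary LWE in dimension of order $n/\log n$. The attack in [15] takes time $2^{O(n/\log\log n)}$, which is consistent with (B).

The idea of the reduction is to push the overflow $\ell(x)$ of one hidden solution toward multiples of a number $h$. One of these multiples is the kink of the penalty, and the expected penalty falls by order $h^2/\sqrt k$. Hiding an $n$-bit secret takes about $nh^2$ exchanges of items, which cost about $n^2h^4/k$. The best choice of $h$ leaves a gain of about $n^{-2}$.

**PROPOSITION 3.2.** *Fix a regular instance and an integer $n$ with $\log^2k\le n\le k^{1/4}/\log^4k$. There is a randomized polynomial-time map, using polynomial advice, that takes a pair $(a,b)$ and either rejects it or returns $W\in\mathbb R^k$. It accepts with probability at least $1/5$ in both cases, and:*

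(i) *In the uniform case, the returned vector has distribution $P_0$.*

(ii) *For every secret $z$, the returned vector has a distribution $P_z$ with $dP_z/dP_0\le3$. Some binary point $x^z$ with $|s(x^z)|\le C\sqrt k$ has objective value at least $v^*+c(n\log n)^{-2}$ under $P_z$.*

*Proof.* For a small constant $\kappa$, set

$$\beta:=\Big\lfloor\frac{\kappa\sqrt k}{n^2\log n}\Big\rfloor,\qquad h:=\sqrt{\beta/\log n}.$$

Apply Proposition 2.1(ii) with $m=n\beta$, and split the pairs into $n$ blocks of size $\beta$. The advice consists of the instance, $x^\circ$, and the blocks.

Let $V_l$ be the sum of $W_{i_p}-W_{j_p}$ over block $l$. Under $P_0$ these sums are independent and normal, with variances at least $50h^2\log n$. Obtain $x^z$ from $x^\circ$ by exchanging all pairs in the blocks with $z_l=1$. Then

$$\ell(x^z)=\ell(x^\circ)+z\cdot V .$$

We use the following consequence of Poisson summation:

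$$\text{if } \lambda\ge1,\text{ then } N(t,\lambda^2)\bmod 1\text{ has density within }3e^{-2\pi^2\lambda^2}\text{ of }1. \tag{3.2}$$

Round $QV/h$ coordinatewise to the nearest integer vector. Let $A(W)\in\mathbb Z_Q^n$ be its residue, and let $\Theta\in[-\frac12,\frac12]^n$ be $QV/h$ minus the rounded vector. By (3.2), $p_A(a):=P_0(A(W)=a)\le2Q^{-n}$.

The map has three steps.

1. Continue with probability $Q^np_A(a)/2$, and otherwise reject.
2. Draw $W$ from $P_0$ conditioned on $A(W)=a$.
3. Return $W$ with probability $\frac12+\frac12\cos\big(2\pi(b/Q+\ell(x^\circ)/h)\big)$, and otherwise reject.

The function $p_A$ is a product of one-dimensional normal probabilities. Step 2 is carried out by drawing each $V_l$ from its conditional distribution and then drawing $W$ given $V$. Thus the map takes polynomial time.

Step 1 is passed with probability $1/2$. Conditional on passing it, step 2 produces $W\sim P_0$. In the uniform case, the cosine in step 3 has conditional mean zero given $W$. This proves (i).

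In the planted case, write $\ell=\ell(x^z)$. Then

$$\frac bQ+\frac{\ell(x^\circ)}h\equiv\frac\ell h+\frac{e-z\cdot\Theta}Q\pmod 1 .$$

More than half of the variance of $\ell$ comes from unpaired items, which are independent of $V$. Hence, given $\ell$, the vector $V$ is normal with covariance at least $\frac12\operatorname{Cov}(V)\succeq h^2I$.

Conditionally, $QV/h$ therefore contains an independent $N(0,Q^2I)$ summand. By (3.2), the conditional distribution of $\Theta$ is within $e^{-n}\le k^{-10}$ of uniform in total variation. For uniform $\Theta$, the variable $e-z\cdot\Theta$ is symmetric, and $|z\cdot\Theta|/Q\le1/20$. It follows that

$$\Pr(\text{step 3 accepts}\mid\ell)=\tfrac12\big(1+\chi\cos\omega\ell\big)+O(k^{-10}),\qquad \omega:=2\pi/h,$$

where $\chi\ge0.4$ does not depend on $\ell$.

Under $P_0$, the variable $\ell$ has mean $O(\sqrt k)$ and variance of order $k$. Since $h^2\le\sqrt k$, we have $|\mathbb E\cos\omega\ell|\le e^{-c\sqrt k}$. So step 3 accepts with probability $\frac12+O(k^{-10})$, which gives the bounds on the acceptance probability and on $dP_z/dP_0$.

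Let $f$ be the nominal density of $\ell$, and put $F(t)=tf(t)$. Then

$$\mathbb E_{P_z}[\ell]^+-\mathbb E_{P_0}[\ell]^+=\chi\int_0^\infty F(t)\cos\omega t\,dt+O(k^{-9}).$$

Three integrations by parts give

$$\int_0^\infty F(t)\cos\omega t\,dt=-\frac{f(0)}{\omega^2}+\frac1{\omega^3}\int_0^\infty F'''(t)\sin\omega t\,dt\le-\frac{ch^2}{\sqrt k}.$$

Here we used $f(0)\ge ck^{-1/2}$, $\int|F'''|\le C/k$, and $h\le k^{1/4}$.

By (2.2), the value of $x^z$ under $P_z$ exceeds $v^*$ by at least

$$\frac{c\beta}{\sqrt k\log n}-\frac{Cn^2\beta^2}k-\frac{C\log^4k}{\sqrt k}\ \ge\ \frac{c\kappa/2-C\kappa^2}{(n\log n)^2}-\frac{C\log^4k}{\sqrt k}.$$

Choose $\kappa$ small. The last term is negligible because $(n\log n)^{-2}\ge k^{-1/2}\log^6k$. □

**THEOREM 3.3.** *Let $\alpha>0$. Suppose that a valid procedure has bias at most $k^{-\alpha}$ on at least one regular instance of every large size $k$.*

(i) *Under Assumption* (A), *its running time is not polynomial in $k$.*

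(ii) *Under Assumption* (B), *its running time is not $\exp(O(k^\theta))$ for any $\theta<\min\{\alpha/2,1/4\}$.*

*Proof.* We may assume $\alpha\le1/2$. Choose $\theta'\in(0,\alpha/2)$, with $0<\theta<\theta'$ in case (ii). Given $n$, put $k=\lceil n^{1/\theta'}\rceil$. Proposition 3.2 applies, and its gain exceeds $3k^{-\alpha}$.

Feed the accepted vectors to the procedure. In the uniform case, $\mathbb EU\le v^*+k^{-\alpha}$. In the planted case, validity gives $\mathbb EU\ge v^*+3k^{-\alpha}$ for every secret.

The average of $k^4$ runs has standard deviation at most $20/k$. Comparing it with $v^*+2k^{-\alpha}$, supplied as advice, solves LWE. The total time is polynomial in $n$ in case (i), and is $\exp(O(n^{\theta/\theta'}))$ in case (ii). □

The proof uses validity only for distributions with $dP/dP_0\le3$. Light-tail assumptions satisfied by all such distributions therefore do not remove the obstacle.

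**3.3. Complexity of the SAA problem.** The same construction applies to SAA solvers, including at sample sizes far larger than statistical accuracy requires.

**COROLLARY 3.4.** *Let $\gamma>1$, $\alpha>0$, and $N=\lfloor k^\gamma\rfloor$. Fix a regular instance of each large size. Under Assumption* (A), *no polynomial-time algorithm returns $U\ge\hat v_N$ on every sample and achieves $U\le\hat v_N+k^{-\alpha}$ with $P_0$-probability at least $2/3$ for all large $k$.*

*Proof.* Let $x$ be binary and at distance $d\ge1$ from $x^\circ$. Write $\ell(x)=\ell^\circ+t+\zeta$, where $|t|\le30d$ and $\zeta$ is centered normal with variance at most $225d$. Then

$$[\ell(x)]^+-[\ell^\circ]^+=\big([\ell^\circ+t+\zeta]^+-[\ell^\circ+t]^+\big)+\int_0^t\mathbf 1\{\ell^\circ>-u\}\,du .$$

The first term is bounded by $|\zeta|$ in absolute value. Its sample average is therefore within $Cd\sqrt{(\log k)/N}$ of its mean, except with probability $k^{-2d}$. There are at most $k^d$ such points $x$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the same error bound for the second term, simultaneously for all $x$, with probability tending to one.

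Combine these bounds with (2.1) and with Chebyshev's inequality at $x^\circ$. With $P_0$-probability tending to one,

$$\hat v_N\le v^*+C\Big(k^{-1/2}+\frac{k\log k}N+\sqrt{k/N}\,\log k\Big).$$

Under $P_z$, the variable $[\ell(x^z)]^+$ has variance $O(k)$. So with $P_z$-probability tending to one,

$$\hat v_N\ge\hat g_N(x^z)\ge v^*+c(n\log n)^{-2}-\sqrt{k/N}\,\log k .$$

If $k$ is a sufficiently large fixed power of $n$, these two bounds are separated by more than $k^{-\alpha}$. Thresholding $U$ then solves LWE. □

In particular, under (A), an always-correct exact solver cannot finish in polynomial time with probability $2/3$ on these problems. Otherwise one could stop it at the time limit and return $20k$.

## 4. Algorithm design.

We now match Theorem 3.3. The procedure tests moments of the sample up to degree $2D$, restricted to ranges of the load of one good solution. Passing the test certifies that a solution at distance $d$ gains at most about $d/(D\sqrt k)$ over its nominal value. Since it also loses about $d^2/k$, its net gain is $O(D^{-2})$.

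**4.1. Polynomial minorants of the penalty.**

**PROPOSITION 4.1.** *For each integer $D\ge1$ there is a function $p(t,\zeta)\le[t+\zeta]^+$ with the following properties. It equals $0$ for $t<-D$ and $t+\zeta$ for $t>D$. For $|t|\le D$ it equals $\sum_{j=0}^{2D}c_j(t)\zeta^j$, where $|c_j|,|c_j'|\le Ce^D$. Moreover,*

$$\int_{\mathbb R}\mathbb E\big([t+Z]^+-p(t,Z)\big)\,dt\le C/D. \tag{4.1}$$

*Proof.* Let $X$ have density proportional to $(\sin(t/6)/t)^6$. The Fourier transform of this density is supported in $[-1,1]$. We have

$$0\le\mathbb E[t+X]^+-[t]^+\le\frac{C}{(1+|t|)^{4}},\qquad \mathbb E\frac1{1+(t+X)^2}\ge\frac c{1+t^2}.$$

For a large constant $C_0$, the function

$$f(t):=\mathbb E[t+X]^+-C_0\,\mathbb E\frac1{1+(t+X)^2}$$

therefore lies below $[t]^+$, and the difference is integrable. The derivative $f'$ is bounded and has spectrum in $[-1,1]$. Bernstein's derivative inequality gives $|f^{(j)}|\le C$ for all $j\ge1$.

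Put $\Omega=\sqrt D/2$ and $f_\Omega(t)=f(\Omega t)/\Omega$. Then

$$f_\Omega(t)\le[t]^+,\qquad \int\big([t]^+-f_\Omega(t)\big)dt\le C/D,\qquad |f_\Omega^{(j)}|\le C\Omega^{j-1}\quad(j\ge1).$$

For $|t|\le D$ define

$$p(t,\zeta):=\sum_{j<2D}\frac{f_\Omega^{(j)}(t)}{j!}\zeta^j-\frac{C\Omega^{2D-1}}{(2D)!}\zeta^{2D}.$$

The coefficient bounds follow from $\Omega^j/j!\le e^\Omega$. By Taylor's theorem, $p(t,\zeta)\le f_\Omega(t+\zeta)$ and

$$\mathbb E\big(f_\Omega(t+Z)-p(t,Z)\big)\le\frac{2C\Omega^{2D-1}}{2^DD!}\le4C(e/8)^D .$$

So the range $|t|\le D$ contributes $O(1/D)$ to (4.1). Outside this range the integrand is $\mathbb E[Z-|t|]^+$, whose integral is $O(e^{-D^2/2})$. □

**4.2. Algorithm.** At a binary point, $g(x)$ depends only on $r\cdot x$, $\mu\cdot x$, and $\sum_i\sigma_i^2x_i$. Round $\mu_i$ and $\sigma_i^2$ to multiples of $k^{-4}$, and record the largest reward for each pair of sums. This dynamic program maximizes $g$ to within $1/k$ in polynomial time. It can also track the Hamming distance to a given point.

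Let $C_1,\dots,C_4$ be large constants, and let $1\le D\le k$. Define

$$\Delta(d):=\begin{cases}C_1d/(D\sqrt k)+1/k,&d\le k/16,\\ C_1\sqrt k,&d>k/16.\end{cases}$$

**Moment Test Algorithm.**

1. Find a binary $\bar x$ with $g(\bar x)\ge v^*-1/k$. Write $d(x)=\|x-\bar x\|_1$.
2. Draw $N=k^{C_3D}$ observations. Express the standardized vectors $((W^j_i-\mu_i)/\sigma_i)_i$ in an orthonormal basis whose first element points along $(\sigma_i\bar x_i)_i$. Call the results $\xi^1,\dots,\xi^N$.
3. For every monomial $M$ of degree at most $2D$ and every half-line $I$, test whether
$$\Big|\frac1N\sum_jM(\xi^j)\mathbf 1\{\xi_1^j\in I\}-\mathbb E\,M(\xi)\mathbf 1\{\xi_1\in I\}\Big|\le k^{-C_2D},$$
where $\xi$ is standard normal in $\mathbb R^k$. If any test fails, return $20k$.
4. Compute $U_1=\max\{\hat g_N(x):d(x)\le C_4D\}$ over binary $x$ by enumeration.
5. By dynamic programming, compute an upper bound $U_2$, accurate to $1/k$, on $\max\{g(x)+\Delta(d(x)):d(x)>C_4D\}$ over binary $x$. Return $\min\{20k,\max\{U_1,U_2\}\}$.

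In step 3 it suffices to consider open and closed half-lines with endpoints at the sample values, $0$, and $\pm\infty$. Between consecutive endpoints, the sample term is constant and the expectation is monotone. The total running time is thus $k^{O(D)}$.

**4.3. Performance bounds.**

**THEOREM 4.2.** *For large $k$, the Moment Test Algorithm is valid. Given $\varepsilon\in[\exp(-k^{1/4}),1]$, one can choose $D$ so that its bias is at most $\varepsilon$ on every regular instance and its running time is*

$$k^{O(\min\{\varepsilon^{-1/2},\,k^{1/4}\})}.$$

*Proof.* We first show that, for any instance, every sample that passes step 3 satisfies

$$\hat g_N(x)\le g(x)+\Delta(d(x))\qquad\text{for all }x\in\{0,1\}^k. \tag{4.2}$$

Suppose that $d=d(x)\le k/16$. In the coordinates of step 2,

$$\ell(x)=s(x)+\lambda\xi_1+\tau\zeta,$$

where $\tau\ge0$ and $\zeta$ is a linear form of unit norm in $\xi_2,\dots,\xi_k$. The vector $(\sigma_i\bar x_i)_i$ has no component in these last coordinates, so $\tau^2\le225d$. Since $v^*\ge3k$, we have $\|\bar x\|_1\ge k/8$. Therefore

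$$\lambda=\frac{\sum_i\sigma_i^2x_i\bar x_i}{(\sum_i\sigma_i^2\bar x_i)^{1/2}}\ge\frac{\sqrt k}{10}.$$

If $\tau=0$, then $[\ell(x)]^+$ is an affine function of $\xi_1$ times the indicator of a half-line. The tests directly give $|\hat g_N(x)-g(x)|\le1/k$. This case includes $x=\bar x$.

If $\tau>0$, put $t=(s(x)+\lambda\xi_1)/\tau$. Then $[\ell(x)]^+\ge\tau p(t,\zeta)$ for every value of $\xi$. Under $P_0$, the variables $t$ and $\zeta$ are independent, and $t$ has density at most $\tau/\lambda$. By (4.1),

$$\mathbb E_{P_0}\big([\ell(x)]^+-\tau p(t,\zeta)\big)\le\frac{C\tau^2}{\lambda D}\le\frac{Cd}{D\sqrt k}. \tag{4.3}$$

For $j\le2D$, the coefficients of $\zeta^j$ as a polynomial in $\xi$ have absolute sum at most $k^D$. The function $c_j(t)\mathbf 1\{|t|\le D\}$ of $\xi_1$ has total variation at most $CDe^D$. It is therefore a signed mixture of half-line indicators with at most that total mass. The remaining part of $\tau p$ is $\ell(x)\mathbf 1\{t>D\}$, and $\ell(x)$ is affine in $\xi$ with coefficients $O(k)$.

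Thus $\tau p(t,\zeta)$ is a signed mixture of tested functions with total mass $k^{O(D)}$. For large $C_2$, its sample average is within $1/(4k)$ of its nominal mean. Together with (4.3), this proves (4.2) for $d\le k/16$.

For $d>k/16$, Jensen's inequality and the tests of degree one show that the sample average of $[\ell(x)]^+$ is at least $[s(x)]^+-1$. Its nominal mean is at most $[s(x)]^++15\sqrt k$. This completes the proof of (4.2).

It follows that the output is at least $\hat v_N$ on every sample. Hence the procedure is valid.

Next let the instance be regular and $P=P_0$. For a fixed monomial $M$, symmetrize the sum in step 3, sort its terms by $\xi_1^j$, and apply Doob's maximal inequality. The expected supremum of the deviation over $I$ is at most

$$C\sqrt{\mathbb EM(\xi)^2/N}\le C(4D)^D/\sqrt N .$$

There are $k^{O(D)}$ monomials. For large $C_3$, Markov's inequality shows that step 3 fails with probability at most $k^{-D-2}$.

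By (2.1), $\|\bar x-x^\circ\|_1\le Ck^{1/4}$. So (2.1) also holds with $\bar x$ in place of $x^\circ$, after a change of constants. For $d=d(x)\le k/16$ we obtain

$$g(x)+\Delta(d)\le v^*-\frac{cd^2}k+\frac{C_1d}{D\sqrt k}+\frac C{\sqrt k}\le v^*+\frac C{D^2}+\frac C{\sqrt k}. \tag{4.4}$$

For $d>k/16$ the left side is at most $v^*-ck$. The bias is therefore at most $C_5(D^{-2}+k^{-1/2})$ for a constant $C_5$. If $\varepsilon\ge2C_5k^{-1/2}$, take $D=\lceil\sqrt{2C_5/\varepsilon}\,\rceil$.

For smaller $\varepsilon$, take $D=\lceil k^{1/4}\rceil$. If $C_4$ is large and the tests are passed, the first inequality of (4.4) gives

$$U_2\le v^*-k^{-1/2}<v^*-2/k\le\hat g_N(\bar x)\le U_1 .$$

The output is then exactly $\hat v_N$. Each penalty is a $C\sqrt k$-Lipschitz function of a standard normal vector. Gaussian concentration and a union bound over $2^k$ points give $\mathbb E\hat v_N-v^*\le Ck/\sqrt N$. The bias is thus at most

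$$Ck/\sqrt N+20k^{-D-1}\le k^{-D}\le\varepsilon .\qquad\square$$

## 5. Conclusion.

On the random test problems of [16], with our choice of capacity, the gap estimate can be improved substantially. A small constant bias costs $\exp(\Omega(\sqrt k))$ nodes by branch and bound, but only polynomial time by testing moments. Under Assumption (B), the improvement stops where our algorithm does: bias $k^{-\alpha}$ costs time $\exp(k^{\min\{\alpha/2,1/4\}+o(1)})$. Good solutions remain easy to find throughout this range.

The results are asymptotic and concern absolute error. The algorithm uses very large samples, and we do not claim that it is practical. The lower bounds also do not cover estimators that are valid only for independent weights, since the distributions $P_z$ need not be product measures. Identifying other structural assumptions that make certification cheap is a natural next problem.
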